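# Genealogical Searching with Fading Records

Claude

*Autonomous unpublished manuscript*

***Abstract*—A genealogical search estimates the present state of a known system from noisy records of its past. We let the records lose precision with age. For an invertible ergodic system with a generic continuous sensor and Gaussian noise, we show that the search succeeds under every nonincreasing precision schedule of infinite sum if and only if the system is measurably distal. We then find how much history is needed for unipotent affine maps of a torus, observed through finitely many characters in Gaussian noise whose variance is proportional to age. For record strengths outside finitely many hyperplanes, either the search is infeasible or its depth is a tower of exponentials whose height we compute exactly. For the skew shift in dimension $d$, the height jumps from 1 to $d$ at an explicit noise level.**

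## I. INTRODUCTION

Let $a_1,a_2,\ldots$ be the ancestors of a present state $a_0$ under a known map $g$, so that $a_k=g(a_{k+1})$. Each generation $k\ge1$ leaves a record

$$y_k=f(a_k)+\nu_k, \tag{1}$$

where $f$ is a *sensor* and the noise $\nu_k$ has precision (inverse variance) $w_k$. Following Chazelle and Karntikoon [3], we call the estimation of $a_0$ a *genealogical search* (*GS*). We allow any estimator, possibly randomized. The *depth* $\mathbb D_\rho$ is the least $t$ for which $y_1,\ldots,y_t$ yield an estimate with mean squared error at most $\rho$. The search is *feasible* if $\mathbb D_\rho<\infty$ for every $\rho>0$.

For scalar affine maps of slope $\pm1$, precisions add up [3, Lemma 2.2], so the search succeeds whenever $\sum w_k=\infty$. This condition is necessary when the sensor is bounded and the noise Gaussian, since otherwise all states produce mutually absolutely continuous records. We therefore define a *schedule* to be a nonincreasing positive sequence $(w_k)$ of infinite sum.

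The authors of [3] point to the conflict between growing noise and error correction, and they propose depth as a complexity measure for experiments. We take up both themes for nonlinear lineages.

1) **Feasibility.** For every invertible ergodic system and bounded sensor, we identify exactly the information about $a_0$ that survives every schedule. For a generic continuous sensor it is the maximal distal factor. Thus the criterion $\sum w_k=\infty$ extends precisely to distal systems. Zero entropy and zero Lyapunov exponents are not enough (Section II).

2) **Depth.** A record that drifts like a random walk has variance proportional to its age. Under this law we determine the depth of unipotent affine torus maps observed through characters, except at critical noise levels. For example, consider the *skew shift*

$$g(x)=(x_1+\alpha,\ x_2+x_1,\ \ldots,\ x_d+x_{d-1}) \bmod 1. \tag{2}$$

If each $e^{2\pi ix_j}$ is recorded in complex Gaussian noise of variance $k/s$, then

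$$\mathbb D_\rho=\begin{cases}\exp(\Theta(1/\rho))&\text{if } s>1,\\ \exp^{(d)}(\Theta(1/\rho))&\text{if } s<1,\end{cases}$$

where $\exp^{(d)}$ is the $d$-fold exponential. The linearized problem has singly exponential depth for every $s$ (Section III).

### Discussion

Earlier work on filtering deterministic signals mostly concerns noise of constant variance. Furstenberg [4] showed that integrable zero-entropy signals can be filtered perfectly from i.i.d. noise. McGoff and Nobel [13] relate zero entropy to the consistent fitting of dynamical models. Lalley and Nobel [10], [11] showed that hyperbolic orbits cannot be recovered from Gaussian noise. Fading records divide the zero-entropy systems further. The dividing line comes from the structure theory of Furstenberg and Zimmer [5], [16].

Sharp thresholds for detection and recovery in Gaussian noise were found for several signal families by Arias-Castro et al. [1] and by Lev, Peled and Peres [12]. The value $s=1$ above is Kahane's threshold for multiplicative chaos on the circle [7], which can be read as a statement about random Gaussian shifts [14]. We borrow second-moment arguments from this literature, including the truncation used in [2]. Our entropy function is a variant of the slow entropy of [8], [9]. To our knowledge, the characterization of distality and the tower law are new.

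## II. FEASIBILITY

### A. The Model

Let $X$ be a compact metric space and $g$ a Borel bijection with an ergodic invariant probability measure $\mu$. The state $a_0$ has law $\mu$, and $f:X\to\mathbb R^p$ is bounded and measurable. The $\nu_k$ are centered, independent of each other and of $a_0$, and have variance $1/w_k$ in each coordinate. Gaussian noise means $\nu_k\sim\mathcal N(0,\mathbb I/w_k)$. Put $T=g^{-1}$, and write $T^ku$ for $u\circ T^k$.

An event $A\subseteq X$ is *recoverable* if $1_A(a_0)$ is almost surely a function of $(y_k)_{k\ge1}$. By martingale convergence, the search is feasible exactly when all events are recoverable. A *factor* is a σ-field invariant under $T$ and $T^{-1}$, modulo null sets.

We use the following theorem of Furstenberg and Zimmer [5], [16] (see also [15, §§2.13–2.15]). Every factor $\mathcal F$ has a largest isometric extension $K(\mathcal F)$ within the system. A bounded real function $u$ satisfies $\mathbb E[u\mid K(\mathcal F)]=0$ if and only if

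$$\frac1n\sum_{k=1}^n\big\|\mathbb E[u\,T^ku\mid\mathcal F]\big\|_2^2\to0. \tag{3}$$

Start from the trivial factor $\mathcal Z_0$, set $\mathcal Z_{\beta+1}=K(\mathcal Z_\beta)$, and take joins at limit ordinals. This sequence stops at a countable ordinal, at the *maximal distal factor* $\mathcal D$. The system is *(measurably) distal* if $\mathcal D$ contains every event. Ergodic rotations and skew shifts are distal. For a weakly mixing system, $\mathcal D$ is trivial. An example is the time-one horocycle map of a compact hyperbolic surface, whose entropy and Lyapunov exponents vanish.

The sensor defines a similar tower. Start from the trivial factor $\mathcal F_0$, and let $\mathcal F_{\beta+1}$ be the factor generated by $\mathcal F_\beta$ and $\mathbb E[f\mid K(\mathcal F_\beta)]$. Take joins at limit ordinals, and call the final factor $\mathcal D_f$.

### B. Which Lineages Survive Fading?

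**Theorem 2.1.** *In this model:*

*(i) Under every schedule, all events of $\mathcal D_f$ are recoverable.*

*(ii) With Gaussian noise, every schedule $\bar w$ dominates a schedule $w$ under which no other event is recoverable.*

*(iii) $\mathcal D_f\subseteq\mathcal D$, with equality for all $f$ in a dense $G_\delta$ subset of $C(X,\mathbb R^p)$.*

*Hence, for a generic continuous sensor and Gaussian noise, the GS is feasible under every schedule if and only if the system is distal. The "only if" holds for every bounded sensor.*

Call a factor $\mathcal F$ *closed* if $\mathbb E[f\mid K(\mathcal F)]=\mathbb E[f\mid\mathcal F]$. Equivalently, every coordinate of $f-\mathbb E[f\mid\mathcal F]$ satisfies (3).

**Lemma 2.2.** *$\mathcal D_f$ is the smallest closed factor.*

*Proof.* It is closed because the tower stops there. Let $\mathcal F$ be closed and let $\mathcal G\subseteq\mathcal F$ be a factor. By transfinite induction, it suffices to show that $\mathbb E[f\mid K(\mathcal G)]$ is $\mathcal F$-measurable.

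By Jensen's inequality, (3) for $\mathcal F$ implies (3) for $\mathcal G$, so $K(\mathcal G)\subseteq K(\mathcal F)$. Thus $\mathbb E[f\mid K(\mathcal G)]=\mathbb E[h\mid K(\mathcal G)]$, where $h=\mathbb E[f\mid\mathcal F]$. Now apply the Furstenberg–Zimmer theorem inside $\mathcal F$. It gives $h=h_1+h_2$, where $h_1$ is measurable for an isometric extension of $\mathcal G$ contained in $\mathcal F$, and the coordinates of $h_2$ satisfy (3) for $\mathcal G$. Therefore $\mathbb E[h\mid K(\mathcal G)]=h_1$. □

Given a factor $\mathcal F$, let $\mu_\omega$ denote the conditional measures on its fibers. Let $(x,x')$ be two independent samples from the same random fiber. Their joint law is invariant under $T\times T$.

We also need a fact about averages. Summation by parts writes a $w$-weighted average as a convex combination of Cesàro averages, and the coefficient of each fixed one tends to zero. So Cesàro convergence in $L^2$ implies weighted convergence to the same limit, for every schedule.

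**Lemma 2.3.** *Under any schedule, the largest factor $\mathcal F$ consisting of recoverable events is closed.*

*Proof.* Let $u$ be a coordinate of $f-\mathbb E[f\mid\mathcal F]$. For bounded $\psi$, put $c_k=\mathbb E[\psi\,T^ku\mid\mathcal F]$. For $x$ in the fiber $\omega$,

$$c_k(x)\,u(T^kx)=\int\psi(x')\,u(T^kx)\,u(T^kx')\,d\mu_\omega(x').$$

By the mean ergodic theorem for $T\times T$, the Cesàro averages of $c_kT^ku$ converge in $L^2$ to a function $\Psi_\psi$. Moreover, $T^m\Psi_\psi=\Psi_{T^m\psi}$ for all $m\in\mathbb Z$.

Since $\mathcal F$ is recoverable, the records determine both $c_k(a_0)$ and $u(a_k)+\nu_k$, where $\nu_k$ now denotes the relevant coordinate. They therefore determine

$$\frac1{W_t}\sum_{k\le t}w_k\,c_k(a_0)\big(u(a_k)+\nu_k\big),\qquad W_t=\sum_{k\le t}w_k.$$

The noise contributes variance $O(1/W_t)$, so this converges in $L^2$ to $\Psi_\psi(a_0)$. Thus all translates of $\Psi_u$ are recoverable, which makes $\Psi_u$ measurable for $\mathcal F$. It follows that $\mathbb E[u\Psi_u]=0$, and this is (3). □

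**Lemma 2.4.** *If $\mathcal F$ is closed and the noise is Gaussian, then every schedule $\bar w$ dominates a schedule under which all recoverable events lie in $\mathcal F$.*

*Proof.* Put $u=f-\mathbb E[f\mid\mathcal F]$ and $C_k=\langle u(T^kx),u(T^kx')\rangle$. The terms in (3), for a coordinate $u_i$, are the autocorrelations of $u_i(x)u_i(x')$. Hence the Cesàro averages of $C_k$ tend to zero in $L^2$.

Split the positive integers into consecutive blocks $I_1,I_2,\ldots$. On $I_i$, set $w_k=\bar w_k/B_i$, where $B_i=\sum_{k\in I_i}\bar w_k$. Long enough blocks give $1\le B_1\le B_2\le\cdots$, so $w$ is a schedule dominated by $\bar w$. As the right end of $I_i$ recedes, $\sum_{k\in I_i}w_kC_k$ stays bounded and tends to zero in $L^2$. By dominated convergence, we can choose the blocks one at a time so that

$$\mathbb E\exp\Big(\sum_{k\le t}w_kC_k\Big)<2\quad\text{at the end } t \text{ of each block.} \tag{4}$$

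Let $P_x$ be the law of the records given $a_0=x$, and put $P_\omega=\int P_x\,d\mu_\omega$. Let $Q_\omega$ be their law on the fiber $\omega$ when $f$ is replaced by $\mathbb E[f\mid\mathcal F]$. This is a product measure. The density of $P_\omega$ with respect to $Q_\omega$ on the first $t$ records is a martingale, with second moment $\iint\exp(\sum_{k\le t}w_kC_k)\,d\mu_\omega d\mu_\omega$. By (4) and monotone convergence, it is bounded in $L^2$ for almost every $\omega$. Hence $P_\omega\ll Q_\omega$.

Let $A$ be recoverable, so that $P_x(E)=1_A(x)$ almost everywhere for some set $E$ of record sequences. Let $E_m$ consist of the sequences that land in $E$ with probability above $1/2$ when their first $m$ entries are replaced by standard Gaussians. Nondegenerate Gaussian laws in finite dimension are equivalent, so $P_x(E_m)=1_A(x)$. The same holds for the tail event $\limsup E_m$. This event has probability 0 or 1 under $Q_\omega$, hence under $P_\omega$. So $\mu_\omega(A)\in\{0,1\}$ almost surely, and $A\in\mathcal F$. □

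*Proof of Theorem 2.1.* The lemmas give (i) and (ii). Since $K(\mathcal D)=\mathcal D$, the factor $\mathcal D$ is closed and contains $\mathcal D_f$.

For genericity, fix $\mathcal Z=\mathcal Z_\beta$, an event $A\in\mathcal Z$, and $m\ge1$. Consider the continuous $f$ whose first coordinate satisfies

$$\big\|\cos^2\!\big(\tfrac\pi2q\,\mathbb E[f_1\mid\mathcal Z]\big)-1_A\big\|_2<1/m\quad\text{for some integer } q.$$

They form an open set. To see that it is dense, take any $f$ and a large $q$. Choose a $\mathcal Z$-measurable $v$ with $|v|\le1/q$ such that $q(\mathbb E[f_1\mid\mathcal Z]+v)$ is an even integer on $A$ and an odd integer elsewhere. Then add to $f_1$ a continuous function, bounded by $1/q$, that is close enough to $v$ in $L^2$.

Intersect these sets over $m$, the countably many $\beta$, and a countable dense family of events $A$ for each $\beta$. For $f$ in the intersection, $\mathbb E[f\mid\mathcal Z_\beta]$ generates $\mathcal Z_\beta$ for every $\beta$. By induction, the two towers coincide. □

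## III. DEPTH

### A. The Model

Let $g(x)=Jx+\alpha$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, where $J$ is a unipotent integer matrix. Ergodicity is not required. Write $e(\theta)=e^{2\pi i\theta}$, and let $\|\cdot\|$ denote the distance to the nearest integer point. The sensor has $n$ *channels*, given by vectors $v_1,\ldots,v_n$ that generate $\mathbb Z^d$ and by *strengths* $s_j>0$. The records are

$$y_{jk}=e(v_j\cdot a_k)+\sqrt{k/s_j}\;\xi_{jk},$$

where the $\xi_{jk}$ are independent standard complex Gaussians with $\mathbb E|\xi_{jk}|^2=1$. The state $x=a_0$ is uniform, and the loss is $\|\hat a_0-x\|^2$.

Put $N=(J^{-1})^\top-\mathbb I$, which is nilpotent. Up to a known term, which we remove by rotating the records, $v_j\cdot a_k$ equals

$$P_j(k;x)=\sum_{l=0}^{d-1}\binom kl\,(N^lv_j)\cdot x.$$

We describe partial knowledge of $x$ by a rational $N$-invariant subspace $V\subseteq\mathbb R^d$. It stands for knowing the coset $x+G_V$, where the subtorus $G_V$ is the image of $V^\perp$. Channel $j$ is *locked* if $Nv_j\in V$, in which case its phase is known up to a constant. Otherwise it is *free*.

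For $b\in\mathbb R^n_{\ge0}$ supported on the free channels, define

$$h_V(b)=\max_I\sum_{(j,l)\in I}l\,b_j,\qquad \Phi_V(b)=\sum_js_jb_j-h_V(b).$$

The maximum is over sets $I$ of pairs with $l\ge1$ whose vectors $N^lv_j$ are linearly independent modulo $V$. Informally, following each channel $j$ back to age $L^{b_j}$ requires $h_V(b)\ln L$ nats of information, while those records have capacity $\sum s_jb_j\ln L$.

A set $S$ of free channels is *decodable* if $\Phi_V(b)>0$ for some $b$ supported on $S$. The subspace $V$ is *opaque* if $\Phi_V(b)<0$ for all $b\ne0$. This holds vacuously when no channel is free.

**Algorithm 1** Height

```
V ← {0};  r ← 0
while V ≠ R^d:
    if some set is decodable:                        (fast step)
        pick an inclusion-minimal decodable set S
        V' ← V + span{N^l v_j : j ∈ S, l ≥ 1}
    else if V is opaque:                             (slow step)
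        V' ← V + span{v_j : j locked}
        if V' = V: return ∞
        r ← r + 1
    else: return "critical"
    V ← V'
return r
```

Each completed step enlarges $V$ and keeps it invariant. A fast step cannot reach $\mathbb R^d$, since $N$ would then be both nilpotent and onto on $\mathbb R^d/V$. So a run with finite output ends with a slow step. At that step $N\mathbb R^d=NV'\subseteq V$, so all channels are locked.

The output "critical" occurs only for $s$ in a finite union of hyperplanes. Indeed, only finitely many $V$ can arise. For each, the maximum of the piecewise linear function $\Phi_V$ on the simplex $\sum b_j=1$ is attained in a finite set that does not depend on $s$. Criticality requires this maximum to be zero.

### B. Bounding the Lineage Depth

**Theorem 3.1.** *If Algorithm 1 returns a finite $r$, then the optimal error from $t$ generations is $\Theta(1/\ln^{(r)}t)$ as $t\to\infty$, where $\ln^{(r)}$ is the $r$-fold logarithm. Equivalently, as $\rho\to0$,*

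$$\mathbb D_\rho=\exp^{(r)}\big(\Theta(1/\rho)\big).$$

*If it returns $\infty$, the GS is infeasible. Both statements also hold for the worst-case error over $a_0$.*

In particular, the value of $r$ does not depend on the choices of $S$. Constants $C,c>0$ may depend on $J$, the $v_j$ and the $s_j$, and may change from line to line.

**Corollary 3.2.**

*(a) For the skew shift (2), let the $v_j$ be the standard basis and fix $1\le m\le d$. If $s_j>1$ for $2\le j\le m$ and $s_j<1$ for $j>m$, then $r=d-m+1$.*

*(b) For any unipotent $J$, we have $r=1$ if every $s_j>\binom d2$. If instead $\sum s_j<1$ and each $\ker N^i$ is spanned by some of the $v_j$, then $r$ is the size of the largest Jordan block of $J$.*

*(c) For the skew shift with $d=2$, $v_1=(0,1)$ and $v_2=(1,1)$, we have $r=1$ if $s_1+s_2>1$. The GS is infeasible if $s_1+s_2<1$.*

*Proof.* (a) At $V=\operatorname{span}(v_1,\ldots,v_i)$, the free channels are $j\ge i+2$. The set $\{i+2\}$ is decodable if $s_{i+2}>1$. The vectors $Nv_j$ of the free channels are independent modulo $V$, so $h_V(b)\ge\sum b_j$. Thus $V$ is opaque if all free strengths are below 1. The run has $m-1$ fast steps, followed by slow steps that each add one dimension.

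(b) For $b$ supported on one channel $j$, we have $h_V(b)\le\binom d2b_j$. So in the first case, fast steps lock every channel. We always have $h_V(b)\ge\max b_j$. So in the second case all steps are slow, and they pass through $\ker N,\ker N^2,\ldots$.

(c) At $V=\{0\}$, no channel is locked and $h_V(b)=\max(b_1,b_2)$. One fast step, when available, locks both. □

Part (c) shows that Theorem 2.1(iii) can fail to give equality even for an injective sensor.

We begin the proof of Theorem 3.1 with some notation. Let $H(u,u')=\sum_{u<k\le u'}1/k$, and define the *score* of a candidate $x'$ by

$$Y_j(u,u';x')=\sum_{u<k\le u'}\frac1k\operatorname{Re}\big[y_{jk}\,e(-P_j(k;x'))\big].$$

Given $x$, the score is Gaussian with variance $H(u,u')/2s_j$ and mean $K_j(u,u';x-x')$, where

$$K_j(u,u';z)=\sum_{u<k\le u'}\frac{\cos 2\pi P_j(k;z)}{k}.$$

With $A_j(u;z)=\sum_{k=1}^ue(P_j(k;z))$, summation by parts gives, for $1\le u<u'$,

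$$|K_j(u,u';z)|\le\frac{|A_j(u;z)|}{u}+\frac{|A_j(u';z)|}{u'}+\sum_{u<k<u'}\frac{|A_j(k;z)|}{k^2}. \tag{5}$$

**Lemma 3.3.** *There is a constant $C_0=C_0(d)$ such that the following hold for $0<\eta\le1$ and $M=(2/\eta)^{C_0}$.*

*(a) If $|A_j(u;z)|\ge\eta u$, then some integer $1\le q\le M$ satisfies $\|qN^lv_j\cdot z\|\le Mu^{-l}$ for all $l\ge1$.*

*(b) Fix $U_j\ge1$ for the free channels. Consider the $z\in G_V$ such that, for each free $j$, some $u\ge U_j$ has $|A_j(u;z)|\ge\eta u$. Their Haar measure is at most $(2M^2)^d\exp(-h_V(b))$, where $b_j=\ln U_j$.*

*Proof.* Part (a) is Weyl's inequality in the form of [6, Proposition 4.3]. For (b), take a set $I$ that attains $h_V(b)$. Its vectors are independent modulo $V$, so the values $N^lv_j\cdot z$, for $(j,l)\in I$, are independent and uniform on $\mathbb T$. By (a), each lies in a fixed set of measure at most $2M^2U_j^{-l}$. □

### C. The Lower Bound

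Fix a coset of $G_V$, with its uniform probability measure $dx$. Let $Q$ be the law of the free channels when they carry pure noise. Given $x$, the likelihood ratio of their first $u$ records with respect to $Q$ is

$$\Lambda_u(x)=\prod_{j\text{ free}}\Lambda_{j,u}(x),\qquad \Lambda_{j,u}(x)=\exp\big(2s_jY_j(0,u;x)-s_jH(0,u)\big).$$

The next lemma says that old records of the free channels are nearly pure noise, even given the recent ones.

**Lemma 3.4.** *If $V$ is opaque, then for every measurable subset $B$ of the coset and all $t\ge L\ge2$,*

$$\mathbb E_Q\Big|\int_B(\Lambda_t-\Lambda_L)\,dx\Big|\le CL^{-c}.$$

*Proof.* Assume that some channel is free, since otherwise there is nothing to prove. By summing a geometric series, we may also assume $t\le2L$. Opacity and homogeneity give $\Phi_V(b)\le-\kappa\max b_j$ for some $\kappa>0$.

Fix a small $\delta>0$. For $z\in G_V$ and free $j$, let $\tau_j$ be the largest $u\le2L$ with $|A_j(u;z)|\ge u^{1-\delta}$. It exists because $u=1$ qualifies. Put $\tau=\max\tau_j$. Given powers of two $U_j$ with maximum $U$, apply Lemma 3.3(b) with $\eta=(2U)^{-\delta}$. The set where $U_j\le\tau_j<2U_j$ for all free $j$ has measure at most

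$$C\,U^{2dC_0\delta-\kappa}\prod_jU_j^{-s_j}.$$

Take $\delta<\kappa/(2dC_0+1)$ and sum over the $U_j$. Uniformly in $L$,

$$\int_{G_V}\tau^\delta\prod_j\tau_j^{s_j}\,dz\le C. \tag{6}$$

Put $\epsilon=\delta/2n$. Let $\Gamma_x$ be the event that $\ln\Lambda_{j,u}(x)\le s_jH(0,u)+\epsilon\ln L$ for all free $j$ and all $u\le L$. When $x$ is the true state, $\ln\Lambda_{j,u}(x)-s_jH(0,u)$ has independent centered Gaussian increments and total variance $O(\ln L)$. By the maximal inequality, $\Gamma_x$ then fails with probability $O(L^{-c})$. Inserting $1_{\Gamma_x}$ in the integral therefore changes it by $O(L^{-c})$ in $L^1(Q)$.

Writing $z=x-x'$, the truncated integral has second moment

$$\iint_{B\times B}\mathbb E_Q\big[1_{\Gamma_x}1_{\Gamma_{x'}}\Lambda_L(x)\Lambda_L(x')\big]\Big(e^{2\sum_js_jK_j(L,t;z)}-1\Big)\,dx\,dx'. \tag{7}$$

The last factor is always bounded. By (5), it is $O(L^{-\delta})$ when $\tau<L$. In all cases it is $O((\tau/L)^\delta)$.

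For the first factor, put $u_j=\min(\tau_j,L)$ and use $\Gamma_x$ to bound $\Lambda_{j,u_j}(x)$. Then drop the indicators. Since $\Lambda_{j,u_j}(x')$ has mean 1 and the remaining records are independent, the factor is at most

$$\prod_jL^\epsilon\,e^{s_jH(0,u_j)}\,e^{2s_jK_j(u_j,L;z)}\le CL^{\delta/2}\prod_j\tau_j^{s_j}.$$

Here (5) gives $K_j(u_j,L;z)=O(1)$. By (6), the second moment (7) is $O(L^{-\delta/2})$. □

Let $R(V,t)$ be the optimal average error when the coset $x+G_V$ is revealed along with the first $t$ generations of records. Enlarging $V$ cannot increase it.

**Lemma 3.5.** *Let $V\ne\mathbb R^d$, and let $t$ and $L$ be large.*

*(a) $R(V,L)\ge c/\ln L$.*

*(b) For a slow step from $V$ to $V'$, we have $R(V,t)\ge R(V',\lceil\ln^Ct\rceil)-C/\ln t$.*

*(c) If a slow step has $V'=V$, then $\inf_tR(V,t)>0$.*

*Proof.* (a) The space $V^\perp$ is nonzero and $J$-invariant, so it contains a unit vector $\zeta$ with $J\zeta=\zeta$. Translation by $\delta\zeta$ preserves the prior and the revealed coset, and it moves every phase by $O(\delta)$. For $\delta=c/\sqrt{\ln L}$, the records of $x$ and $x+\delta\zeta$ are within total variation $1/2$. The errors of any estimator at these two points therefore sum to at least $\delta^2/8$. Average over $x$.

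(b) Partition the revealed coset into $O(\delta^{-d})$ cells of diameter at most $\delta$. Up to $O(\delta)$, the loss depends on $x$ only through its cell. We change the joint law of the cell and the records in three steps.

1. Generate the locked channels from a representative of the cell. Their phases move by $O(\delta)$, which costs $O(\delta\sqrt{\ln t})$ in total variation.
2. Replace the free records older than $L$ by pure noise. By Lemma 3.4, applied to each cell, this costs $O(\delta^{-d}L^{-c})$.
3. Undo the first change, at the same cost.

The resulting data can be simulated from $x+G_{V'}$ and the first $L$ generations of records. Hence

$$R(V,t)\ge R(V',L)-C\big(\delta\sqrt{\ln t}+\delta^{-d}L^{-c}\big). \tag{8}$$

Take $\delta=(\ln t)^{-2}$, and let $L$ be a large enough power of $\ln t$.

(c) The locked phases are now constant on the coset, so (8) holds without the factor $\sqrt{\ln t}$. Take $\delta$ to be a small negative power of $L$. By (a), $R(V,t)\ge c/\ln L-CL^{-c}$ for all $t\ge L$. This is positive for a large fixed $L$. □

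We now follow the run of Algorithm 1. At a fast step, use $R(V,t)\ge R(V',t)$. At each slow step but the last, use Lemma 3.5(b). This produces horizons $t_1=t$ and $t_{i+1}=\lceil\ln^Ct_i\rceil$, with $\ln t_i=\Theta(\ln^{(i)}t)$. If $r$ is finite, part (a) at the last step gives

$$R(\{0\},t)\ge\frac c{\ln t_r}-\sum_{i<r}\frac C{\ln t_i}=\Omega\Big(\frac1{\ln^{(r)}t}\Big).$$

If the output is $\infty$, part (c) gives a positive lower bound as $t\to\infty$.

### D. The Upper Bound

Fix any $x$. The estimator reads the records from oldest to newest, and we round all horizons to integers. Say that it has *reached* $(V,L)$ if it has used only records older than $L$ and holds a list of $O(1)$ cosets of $G_V$ such that, with probability $1-O(L^{-c})$, one of them passes within $L^{-d-1}$ of $x$. It starts at $(\{0\},t)$.

We process each listed coset and analyze the correct one. Moving $x$ onto this coset changes the law of the unread records by $O(1/L)$ in total variation. We may therefore assume that $x$ lies on it.

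New lists come from the following observation. Fix finitely many integer vectors $m$ that, together with $V$, span $V'$. Their common kernel in $G_V$ is a finite union of cosets of $G_{V'}$. Any $z\in G_V$ is within $C\max_m\|m\cdot z\|$ of this kernel, because a homomorphism of tori is locally a linear map onto its closed image. So a point $x'\in x+G_V$ with all $\|m\cdot(x-x')\|\le\delta$ yields $O(1)$ cosets of $G_{V'}$, one of which is within $O(\delta)$ of $x$.

**Lemma 3.6.** *From $(V,L)$, the estimator can reach $(V',(\ln L)^c)$ at a slow step and $(V',L^c)$ at a fast step.*

*Proof.* *Slow step.* Take a point $\tilde x$ of the coset. For locked $j$, average $y_{jk}\,e(-P_j(k;\tilde x))$ over $\sqrt L<k\le L$ with weights $1/k$. This estimates $e(v_j\cdot(x-\tilde x))$ without bias and with variance $O(1/\ln L)$. Let $x'$ be the point of the coset that best fits these averages. By Chebyshev's inequality, with probability $1-O((\ln L)^{-1/2})$, all locked $j$ satisfy $\|v_j\cdot(x-x')\|=O((\ln L)^{-1/4})$. Apply the observation.

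*Fast step.* Let $b^*$ maximize $\Phi_V$ on $[0,1]^S$, with value $\Phi^*>0$. By the minimality of $S$, setting any coordinate to zero makes $\Phi_V$ nonpositive. As $h_V$ is monotone,

$$\Phi_V(b)\le(\max_js_j)\min_{j\in S}b_j\qquad\text{on }[0,1]^S. \tag{9}$$

In particular, every $b_j^*$ is positive. Put $L_j=L^{b_j^*}$ and fix a small $\epsilon<\min b_j^*$. Draw $\lceil L^{h_V(b^*)+\epsilon}\rceil$ independent uniform candidates from the coset. A candidate $x'$ *passes* if

$$Y_j(u,L_j;x')\ge H(u,L_j)-2\epsilon\ln L\quad\text{for all } j\in S\text{ and } L^\epsilon\le u\le L_j.$$

We select any passing candidate, and discard the coset if there is none.

*Some candidate passes.* Give $N^lv_j$, for $j\in S$ and $l\ge1$, the weight $lb_j^*$. Choose an independent set modulo $V$ greedily by decreasing weight. It attains $h_V(b^*)$, and each of these vectors is, modulo $V$, a combination of chosen vectors of at least its own weight. Extend the chosen vectors to a system of linear coordinates on $V^\perp$, giving the new coordinates weight zero.

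Consider the box in which each coordinate of weight $\beta$ is at most $\gamma L^{-\beta}$ in absolute value, for a small constant $\gamma=\gamma(\epsilon)$. Its image in $G_V$ has measure $\Omega(L^{-h_V(b^*)})$. Its points satisfy $|N^lv_j\cdot z|=O(\gamma L_j^{-l})$ for all $j\in S$ and $l\ge0$. Hence $\cos2\pi P_j(k;z)\ge1-\epsilon$ for $k\le L_j$. With probability $1-e^{-cL^\epsilon}$, some candidate differs from $x$ by such a $z$. By the Gaussian maximal inequality, the first one passes with probability $1-O(L^{-c})$.

*Every passing candidate is informative.* For $z=x-x'$ and $j\in S$, let $\tau_j$ now be the largest $u\le L_j$ with $|A_j(u;z)|\ge\epsilon u$. Put $u_j=\max(\tau_j,\lceil L^\epsilon\rceil)$ and $H_j=H(u_j,L_j)$. By (5), the mean of $Y_j(u_j,L_j;x')$ is at most $2+\epsilon\ln L$. A centered Gaussian of variance $H_j/2s_j$ is at least $H_j-m$ with probability at most $e^{-s_jH_j+2s_jm}$. The channels are independent, so $x'$ passes with probability at most

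$$CL^{O(\epsilon)}\prod_{j\in S}(\tau_j/L_j)^{s_j}.$$

Group the candidates into $O(\ln^nL)$ dyadic classes $L^{b_j}\le\tau_j<2L^{b_j}$. By Lemma 3.3(b), a class has measure $O(L^{-h_V(b)})$. The expected number of its candidates that pass is therefore at most

$$CL^{\,h_V(b^*)-h_V(b)-\sum_js_j(b_j^*-b_j)+O(\epsilon)}=CL^{\,\Phi_V(b)-\Phi^*+O(\epsilon)}.$$

Put $c_0=\Phi^*/(2\max s_j)$. If some $b_j\le c_0$, then by (9) the exponent is at most $-\Phi^*/4$ for small enough $\epsilon$. So, with probability $1-O(L^{-c})$, every passing candidate has $\tau_j\ge L^{c_0}$ for all $j\in S$.

Apply Lemma 3.3(a) with $\eta=\epsilon$ and take $q=\lfloor M\rfloor!$, which is a constant. Then $\|qN^lv_j\cdot z\|=O(L^{-c_0})$ for all $j\in S$ and $l\ge1$. The observation gives the new list. For small enough $c\le\epsilon$, it is accurate enough for the horizon $L^c$, and the records up to that horizon remain unread. □

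By Lemma 3.6, the estimator arrives at the last step in a state $(V,L)$ with $\ln L=\Theta(\ln^{(r)}t)$. All channels are now locked, so the noiseless records of each listed coset lie in a complex space of dimension $n$.

Choose $\hat a_0$ by least squares over the union of the listed cosets, with weights $s_j/k$ for $k\le L$. In this norm the noise is standard Gaussian. The fitted records are at least as close to the data as the true ones. So their distance from the true ones is at most twice the largest projection of the noise onto one of $O(1)$ subspaces of complex dimension at most $2n$. With $z=\hat a_0-x$,

$$\mathbb E\sum_j\sum_{k\le L}\frac{\|P_j(k;z)\|^2}{k}=O(1). \tag{10}$$

Since $P_j$ has degree less than $d$,

$$\sum_{i=0}^d(-1)^i\binom di P_j(ik;z)=0. \tag{11}$$

Thus $\|v_j\cdot z\|^2\le C\sum_{i=1}^d\|P_j(ik;z)\|^2$. Divide by $k$, sum over $k\le L/d$, and apply (10). This gives $\mathbb E\|v_j\cdot z\|^2=O(1/\ln L)$. The $v_j$ generate $\mathbb Z^d$, so $\mathbb E\|z\|^2=O(1/\ln L)$. The failure events add only $O(L^{-c})$.

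The upper bound holds for every $x$ and the lower bound holds on average. This proves Theorem 3.1 for both notions of error. □

For comparison, linearize the problem by observing the real numbers $P_j(k;x)$, with $x\in\mathbb R^d$, in noise of variance $k/s_j$. The precision matrix, as in [3, Corollary 5.3], is the quadratic form $\sum_{j,k}(s_j/k)P_j(k;z)^2$. By (11), its least eigenvalue is $\Omega(\ln t)$, and a fixed vector of $J$ shows that this is sharp. Linearization therefore predicts $r=1$ at all strengths.

## IV. CONCLUSIONS

Under fading records, feasibility is governed by a tower of isometric extensions. In the torus model, each level that the records are too weak to decode directly costs one exponential in depth. Every finite tower height occurs, so depth has a strict hierarchy even among affine maps with zero Lyapunov exponents.

We have not determined the depth at critical strengths, or for general nilsystems and smooth sensors. We have also assumed an exact model throughout. How accurate the model must be to support each level of the tower remains open.
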